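\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hjb}{\mathbf{HJB}}
\newcommand{\fp}{\mathbf{FP}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dv}{div}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\title[Vacuum and mesh-independence of primal-dual methods]{Vacuum and the mesh-independence of primal-dual methods for second-order potential mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article determines when the Chambolle-Pock algorithm and ADMM, applied to the theta-scheme for a convex potential second-order mean field game, converge at a mesh-independent linear rate. Such a rate holds for all bounded initializations if and only if the initial density does not vanish. For every initial density, the residual and the optimality gap of the last iterate are $\mathcal{O}(1/k)$, uniformly in the mesh. If the initial density vanishes on a ball, this exponent is optimal for the residual, and the error on the multiplier may decay no faster than $(\log k)^{-1/2}$ during exponentially many iterations. Solving one Hamilton-Jacobi-Bellman equation at regular intervals restores the linear rate in all cases.
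\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and main contributions}

We study how the number of iterations needed to solve a discretized mean field game (MFG) depends on the mesh. The model is the second-order system of \cite{LL,HMC}, posed on $Q=[0,1]\times\mathbb{T}^d$ with $\sigma>0$:
\begin{equation}\label{eq:mfg}\tag{MFG}
\begin{cases}
\ -\partial_t u-\sigma\Delta u+H^c(t,x,\nabla u)=f^c(t,x,m(t)),\\
\ \partial_t m-\sigma\Delta m+\dv(vm)=0,\qquad v=-H^c_p(t,x,\nabla u),\\
\ m(0)=m_0^c,\qquad u(1)=g^c.
\end{cases}
\end{equation}
When $f^c$ is the gradient of a convex function, \eqref{eq:mfg} is the optimality system of a convex problem in the variables $m$ and $w=mv$, constrained by the Fokker-Planck (FP) equation. The multiplier of this constraint is the solution $u$ of the Hamilton-Jacobi-Bellman (HJB) equation.

Liu and Pfeiffer \cite{LP} showed that the theta-scheme of \cite{BLP} has the same structure. They proved that the generalized Frank-Wolfe (GFW) algorithm solves it at a linear rate whose constants do not depend on the mesh; see also \cite{LavP,NS}. They suggested that primal-dual methods may lack this property, because the norm of the discrete FP operator blows up under refinement.

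This particular obstruction disappears if the multiplier is measured in the norm induced by the adjoint of that operator. One then obtains the version of the Chambolle-Pock algorithm \cite{CP} implemented in \cite{BKK}. A limit case of it is the alternating direction method of multipliers (ADMM) of \cite{BB,BC,And}. We ask whether these methods share the mesh-independent linear rate of the GFW algorithm. The answer depends on a quantity which plays no role in \cite{LP}, namely
\[
\kappa=\min_{\mathbb{T}^d}m_0^c .
\]
For all admissible constant stepsizes, and with constants independent of the mesh, we prove the following.
\begin{enumerate}
\item The residual and the optimality gap of the $k$-th iterate are at most $C/k$ (Theorem \ref{thm:sub}).
\item If $\kappa>0$, the convergence is globally linear (Theorem \ref{thm:lin}).
\item If $\kappa=0$, there are bounded initializations with no mesh-independent linear rate. If $m_0^c$ vanishes on a ball, the error on the multiplier can stay above $c/\sqrt{\log k}$ until $k=e^{c/h}$, where $h$ is the space step, and the residual is then not $\mathcal{O}(k^{-1}(\log k)^{-a})$ for any $a>3/2$ (Theorem \ref{thm:low}).
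\item If the multiplier is periodically recomputed from the HJB equation, the convergence is linear for every $\kappa\geq0$ (Theorem \ref{thm:restart}).
\end{enumerate}
The initial density of the numerical example of \cite{LP} vanishes on an interval, so that example falls under (3).

The closest results concern sublinear rates for averaged iterates. Grid-independent rates are obtained in \cite{JLLO} by using a Sobolev norm for one of the variables, and this idea is applied to MFGs in \cite{LJLNO}. The Mirror-Prox method of \cite{BEVZ}, which also covers non-potential games, has mesh-independent stepsizes and an ergodic $\mathcal{O}(1/k)$ bound. For the last iterate, the general theory in Hilbert spaces gives a residual $o(k^{-1/2})$, and this exponent is optimal \cite{DY}. The classical linear rate \cite{CP} requires a smooth and strongly convex cost, whereas the cost $m\,\ell(w/m)$ is neither. Mesh-uniform linear convergence of a variant of ADMM is proved in \cite{JL} for a different class of problems, arising from convex splittings of gradient flows. We know of no earlier mesh-independent linear rate for these primal-dual methods on MFGs, and of no lower bound of the type (3).

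The mechanism is the following. Up to the residual, the $k$-th multiplier is a subsolution of the HJB equation. Its slack is supported where the current density is zero, and it decreases at each iteration by an amount proportional to the density which should be there. If the initial distribution leaves a region empty, that density is exponentially small for small times. The main difficulty in the upper bounds is that the algorithm is nonexpansive only in an $L^2$-norm, while this mechanism is pointwise. We overcome it with a uniform $L^\infty$-bound on the primal iterates (Proposition \ref{prop:infty}).

Section \ref{sec:scheme} presents the scheme and the estimates that we need on it. Section \ref{sec:alg} contains the algorithm, the main results and the $L^\infty$-bound. The theorems are proved in Section \ref{sec:proofs}.

\subsection{Notation}

A mesh is a pair $\Delta t=1/T$, $h=1/N$, where $T$ and $N$ are positive integers. We set $\mathcal{T}=\{0,\dots,T-1\}$, $S=(h\mathbb{Z}/\mathbb{Z})^d$ and $Q_h=\mathcal{T}\times S$. The elements of $Q_h$ are called nodes. We work with densities rather than masses, and with the scalar products
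\[
\langle\varphi,\psi\rangle_S=h^d\sum_{x\in S}\varphi(x)\cdot\psi(x),\qquad
\langle\varphi,\psi\rangle=\Delta t\sum_{t\in\mathcal{T}}\langle\varphi(t),\psi(t)\rangle_S .
\]
The $L^\nu$-norms for the uniform probability measures on $S$ and $Q_h$ are $\|\cdot\|_{\nu,S}$ and $\|\cdot\|_\nu$, and $\|\cdot\|=\|\cdot\|_2$. We fix $r=d+3$ and will use the inequality
\begin{equation}\label{eq:interp}
\|\varphi\|\le\|\varphi\|_r\le\|\varphi\|^{2/r}\|\varphi\|_\infty^{1-2/r}.
\end{equation}
The operators $\nabla_h$ and $\dv_h=-\nabla_h^*$ are the centered gradient and divergence, and $\Delta_h$ is the $(2d+1)$-point Laplacian. For a positive semidefinite operator $W$, we write $\|y\|_W^2=\langle y,Wy\rangle$. For a sequence $(y^k)$, we write
\[
\dot y^k=y^k-y^{k-1},\qquad \ddot y^k=\dot y^k-\dot y^{k-1}.
\]
The letters $C$ and $c$ denote positive constants which may change from line to line. \emph{They never depend on the mesh or on the iteration number.}

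\section{The theta-scheme as a saddle-point problem}\label{sec:scheme}

\subsection{Problem formulation}

We fix $\theta\in(0,1)$ and a bound $M>0$ on the controls. We only consider meshes which satisfy the condition of \cite{BLP,LP},
\begin{equation}\label{eq:cfl}\tag{CFL}
\Delta t\le\frac{h^2}{2d(1-\theta)\sigma},\qquad h\le\frac{2(1-\theta)\sigma}{M}.
\end{equation}
The following assumption is in force throughout.

\begin{ass}\label{ass}
\begin{enumerate}
\item \emph{Running cost.} The function $\ell^c$ is bounded on $Q\times\{|v|\le M\}$. It is continuous and $\alpha$-strongly convex in $v$, for some $\alpha>0$.
\item \emph{Coupling.} For $m\in L^2(\mathbb{T}^d)$, we have $f^c(t,x,m)=f_1^c(t,x,m(x))+f_2^c(t,x,m)$, where $f_1^c(\cdot,\cdot,0)$ and $f_2^c(\cdot,\cdot,0)$ are bounded. The function $f_1^c(t,x,\cdot)$ is non-decreasing and $L$-Lipschitz. The map $m\mapsto f_2^c(t,\cdot,m)$ is the gradient of a convex function on $L^2(\mathbb{T}^d)$, and it is $L$-Lipschitz from $L^2$ to $L^\infty$.
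\item \emph{Initial and terminal data.} The function $g^c$ and the probability density $m_0^c$ are Lipschitz continuous.
\end{enumerate}
\end{ass}

The controls are also restricted to a ball in \cite{LP}, with a radius for which the restriction is inactive, and there $f_1^c=0$. We need the potential on all of $L^2$, because the iterates of a primal-dual method do not have unit mass. We need neither semi-concavity nor separability.

We define $\ell$, $f_1$ and $g$ by evaluation at the grid points. We define $m_0$ and $f_2(t,\cdot,m)$ by averaging over the cubes of side $h$ centered at the grid points, $m$ being extended as a constant on each cube. The properties in Assumption \ref{ass}(1)-(2) then hold for the discrete data and the discrete norms. In particular, $f=f_1+f_2$ is the gradient, for $\langle\cdot,\cdot\rangle_S$, of a convex function $F(t,\cdot)$. For $m\colon Q_h\to\R$, we write $f(m)$ for the function $(t,x)\mapsto f(t,x,m(t))$. We omit the arguments $(t,x)$ in $\ell$ and in the Hamiltonian
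\[
H(p)=\max_{|v|\le M}\big(-p\cdot v-\ell(v)\big).
\]
The function $H$ is $M$-Lipschitz and of class $\mathcal{C}^1$, and the maximizer is $-H_p(p)$.

Let
\[
A=(I-\theta\sigma\Delta t\,\Delta_h)^{-1},\qquad E=I+(1-\theta)\sigma\Delta t\,\Delta_h,\qquad \Pi=AE.
\]
These are symmetric stochastic matrices which commute with translations, and all entries of $A$ are positive. The discrete FP equation with flux $w$ is
\begin{equation}\label{eq:fp}
m(t+1)=\Pi m(t)-\Delta t\,A\dv_hw(t)\quad(t\in\mathcal{T}),\qquad m(0)=m_0.
\end{equation}
We denote by $\fp(v)$ its solution for $w=mv$. For a function $u$ on $\{0,\dots,T\}\times S$, we define on $Q_h$
\[
Du=(D_0u,D_1u),\qquad D_0u(t)=\frac{\Pi u(t+1)-u(t)}{\Delta t},\qquad D_1u(t)=\nabla_hAu(t+1).
\]
This is a discretization of $(\partial_tu+\sigma\Delta u,\nabla u)$. Summation by parts shows that every solution of \eqref{eq:fp} satisfies
\begin{equation}\label{eq:duality}
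\langle Du,(m,w)\rangle=\langle u(T),m(T)\rangle_S-\langle u(0),m_0\rangle_S .
\end{equation}
We denote by $\hjb(m)$ the solution of the backward recursion $-D_0u+H(D_1u)=f(m)$, $u(T)=g$. The theta-scheme reads
\begin{equation}\label{eq:theta}
u=\hjb(m),\qquad v=-H_p(D_1u),\qquad m=\fp(v).
\end{equation}

\subsection{Parabolic estimates}

On $Q_h$, equation \eqref{eq:fp} is equivalent to $m=m^\circ+Kw$, where
\[
m^\circ(t)=\Pi^tm_0,\qquad (Kw)(t)=-\Delta t\sum_{n=1}^{t}A^nE^{n-1}\dv_hw(t-n).
\]
Let $\mathcal{A}$ be the affine space of pairs $y=(m,w)\colon Q_h\to\R^{1+d}$ satisfying this equation. The orthogonal complement of its direction is
\[
\mathcal{N}=\{(a,-K^*a)\mid a\colon Q_h\to\R\}=\{Du\mid u(T)=0\}.
\]
The second equality follows from \eqref{eq:duality}, since $D_0u$ can be prescribed freely. The orthogonal projection onto $\mathcal{N}$ is
\begin{equation}\label{eq:P}
P(m,w)=(a,-K^*a),\qquad\text{where } (I+KK^*)a=m-Kw.
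\end{equation}
We also set $P_0(m,w)=(m,0)$.

\begin{lem}[Smoothing]\label{lem:smooth}
Let $\nu\in\{2,\infty\}$.
\begin{enumerate}
\item The operators $K$ and $K^*$ have norm at most $C$ on $L^\nu$, and from $L^r$ to $L^\infty$.
\item If $\|v\|_\infty\le M$, the operators $m\mapsto m-K(mv)$ and $a\mapsto a-v\cdot K^*a$ have inverses of norm at most $C$ on $L^\nu$.
\item We have $\|(P-P_0)y\|_\infty\le C\|y\|_r$ for all $y$.
\end{enumerate}
\end{lem}

\begin{proof}
The kernel of $e^{\xi\Delta_h}$ is a product of $d$ one-dimensional kernels. Each is the periodization of the law of a continuous-time simple random walk on $\mathbb{Z}$. This law is unimodal with maximum at most $Ch\xi^{-1/2}$. The periodized kernel therefore has total variation at most $Ch\xi^{-1/2}$, and maximum at most $h+Ch\xi^{-1/2}$. Hence
\[
\|\nabla_he^{\xi\Delta_h}\varphi\|_{\nu,S}\le C\xi^{-1/2}\|\varphi\|_{\nu,S},\qquad
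\|e^{\xi\Delta_h}\varphi\|_{\infty,S}\le C(1+\xi^{-1/2})^{d/r}\|\varphi\|_{r,S}.
\]
We have $A^n=\Gamma(n)^{-1}\int_0^\infty e^{\theta\sigma\Delta t\,\xi\Delta_h}\xi^{n-1}e^{-\xi}d\xi$, and $\Gamma(n-b)/\Gamma(n)\le Cn^{-b}$ for fixed $b\in(0,1)$. Moreover, $E$ is a contraction in every Lebesgue norm. With $b=\frac12+\frac d{2r}$, we obtain for $1\le n\le T$
\begin{equation}\label{eq:kernel}
\|\nabla_hA^nE^{n-1}\varphi\|_{\nu,S}\le \frac{C\|\varphi\|_{\nu,S}}{(n\Delta t)^{1/2}},\qquad
\|\nabla_hA^nE^{n-1}\varphi\|_{\infty,S}\le \frac{C\|\varphi\|_{r,S}}{(n\Delta t)^{b}}.
\end{equation}
The same bounds hold with $\dv_h$. Since $b\frac r{r-1}=\frac{2d+3}{2d+4}<1$, point (1) follows from the inequalities of Young and H\"older in time.

By \eqref{eq:kernel}, $K$ has norm at most $C\omega^{-1/2}$ for the norm $\|e^{-\omega t\Delta t}\varphi\|_\nu$, where $\omega>0$. The same holds for $K^*$ with the weight $e^{\omega t\Delta t}$. For a large fixed $\omega$, a Neumann series gives (2).

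Finally, let $a$ be as in \eqref{eq:P} and let $a'=KK^*a$. By (1), we have $\|a'\|\le C\|y\|$ and
\[
\|a'\|_\infty\le C\|a\|_r\le C\|y\|_r+C\|a'\|_r.
\]
By \eqref{eq:interp}, the last term is at most $\frac12\|a'\|_\infty+C\|a'\|$. Thus $\|a'\|_\infty+\|a\|_r\le C\|y\|_r$. Since $(P-P_0)y=(-Kw-a',-K^*a)$, point (3) follows.
\end{proof}

\begin{lem}[Bounds on the density]\label{lem:fp}
Let $\|v\|_\infty\le M$ and $m=\fp(v)$. Then $m(t)$ is a probability density, positive if $t\ge1$, and $c\kappa\le m\le C$ on $Q_h$.
\end{lem}

\begin{proof}
By \eqref{eq:cfl}, the map $\varphi\mapsto E\varphi-\Delta t\dv_h(\varphi v(t))$ has non-negative coefficients. It preserves mass, and $A$ has positive entries, which gives the first claim. The upper bound follows from Lemma \ref{lem:smooth}(2).

Consider the solution issued from the constant $1$ at an arbitrary time. It is bounded for the same reason. By \eqref{eq:kernel}, it differs from $1$ by at most $C\sqrt{n\Delta t}$ after $n$ steps. It thus stays above $1/2$ while $n\Delta t\le t_0$, for some constant $t_0>0$. If $\Delta t\le t_0$, the comparison principle gives $m\ge2^{-\lceil2/t_0\rceil}\kappa$. By \eqref{eq:cfl}, only finitely many meshes have $\Delta t>t_0$. For these, $m(t)$ is bounded below by the smallest entry of $A$ when $t\ge1$, and $\kappa\le1$.
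\end{proof}

\begin{lem}[Stability of the HJB equation]\label{lem:hjb}
Let $G(t,x,\cdot)$ be $M$-Lipschitz at each node, and let $u(T)=u'(T)$. For $\nu\in\{2,\infty\}$,
\[
\|Du-Du'\|_\nu\le C\big\|\big(-D_0u+G(D_1u)\big)-\big(-D_0u'+G(D_1u')\big)\big\|_\nu .
\]
\end{lem}

\begin{proof}
Write $Du-Du'=(a,-K^*a)$. Then $G(D_1u)-G(D_1u')=v\cdot K^*a$ for some $v$ with $\|v\|_\infty\le M$. The function on the right-hand side is $-(a-v\cdot K^*a)$, and we apply Lemma \ref{lem:smooth}.
\end{proof}

\subsection{Potential formulation}

Set $\tilde\ell(m,w)=m\ell(v)$ if $m\ge0$ and $w=mv$ with $|v|\le M$, and $\tilde\ell(m,w)=+\infty$ otherwise. The potential problem of \cite{LP} is
\begin{equation}\label{pb}\tag{$\tilde P$}
\inf_{y=(m,w)\in\mathcal{A}}\ J(y)+\langle g,m(T)\rangle_S,\qquad
J(y)=\langle\tilde\ell(m,w),1\rangle+\Delta t\sum_{t\in\mathcal{T}}F(t,m(t)),
\end{equation}
where $m(T)$ is given by \eqref{eq:fp}.

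The function $\tilde\ell$ is the support function of $\{(a,-p)\mid a+H(p)\le0\}$. Consequently, $q\in\partial J(y)$ if and only if
\begin{equation}\label{eq:subdiff}
q=\big(f(m)-H(p)-s,\,-p\big),\quad m\ge0,\quad s\ge0,\quad ms=0,\quad w=mv,\quad v=-H_p(p),
\end{equation}
for some functions $p$, $s$ and $v$ on $Q_h$. We call $s$ the \emph{slack} and $v$ the \emph{feedback} of $(y,q)$.

Let $(y',q')$ be another such pair. By strong convexity, $\ell(v)+p'\cdot v+H(p')\ge\frac\alpha2|v-v'|^2$. At each node, we therefore have
\begin{equation}\label{eq:half}
y\cdot(q-q')\ge m\Big(f(m)-f(m')+s'+\frac\alpha2|v-v'|^2\Big).
\end{equation}
Exchanging the two pairs and adding, we get
\begin{equation}\label{eq:mono}
(y-y')\cdot(q-q')\ge(m-m')\big(f(m)-f(m')\big)+m's+\frac\alpha2m'|v-v'|^2 .
\end{equation}
The next lemma extends the stability argument of \cite{BLP,LP} to pairs which do not satisfy the FP equation.

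\begin{lem}\label{lem:stab}
If $q\in\partial J(y)$ and $q'\in\partial J(y')$, then
\[
\|y-y'\|^2\le C\big(\|m'\|_\infty\langle y-y',q-q'\rangle+\|P(y-y')\|^2\big).
\]
\end{lem}

\begin{proof}
Let $\mu=m-m'$ and $P(y-y')=(a,-K^*a)$. We have $w-w'=\mu v+m'(v-v')$. By \eqref{eq:P},
\[
\mu-K(\mu v)=K\big(m'(v-v')\big)+(I+KK^*)a.
\]
Lemma \ref{lem:smooth} gives $\|y-y'\|\le C(\|m'(v-v')\|+\|a\|)$. We conclude with \eqref{eq:mono} and the monotonicity of $f$.
\end{proof}

\begin{lem}\label{lem:sol}
System \eqref{eq:theta} has a unique solution $(\bar u,\bar v,\bar m)$. Let $\bar y=(\bar m,\bar m\bar v)$ and $\bar\lambda=D\bar u$. Then $-\bar\lambda\in\partial J(\bar y)$, the pair $\bar y$ solves \eqref{pb}, and $\|\bar y\|_\infty+\|\bar\lambda\|_\infty\le C$.
\end{lem}

\begin{proof}
The composition of the three maps in \eqref{eq:theta} is continuous and preserves the set of curves of probability densities. Brouwer's theorem gives a solution. It satisfies \eqref{eq:subdiff} with $q=-\bar\lambda$ and $s=0$. By \eqref{eq:duality}, the cost in \eqref{pb} equals $J(y)+\langle\bar\lambda,y\rangle$ up to a constant, so $\bar y$ is optimal. Uniqueness follows from Lemma \ref{lem:stab}, whose right-hand side vanishes for two solutions.

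Lemma \ref{lem:fp} bounds $\bar y$, hence also $f(\bar m)$. The function $u^\circ(t)=\Pi^{T-t}g$ satisfies $D_0u^\circ=0$ and $\|D_1u^\circ\|_\infty\le C$. Lemma \ref{lem:hjb}, applied to $\bar u$ and $u^\circ$, bounds $\bar\lambda$.
\end{proof}

\section{The Chambolle-Pock algorithm}\label{sec:alg}

\subsection{Algorithm and main results}

The Lagrangian of \eqref{pb} is $J(y)+\langle Du,y\rangle+\langle u(0),m_0\rangle_S$, where $u(T)=g$. We apply the Chambolle-Pock algorithm to it, measuring the increments of $u$ by $\|D\cdot\|$, and we write it in the variable $\lambda=Du$. Let
\[
R(y)=y-\operatorname{proj}_{\mathcal{A}}(y)=P(y-\bar y),
\]
and let $\prox_{\tau J}(z)$ be the minimizer of $\tau J+\frac12\|\cdot-z\|^2$. We fix two stepsizes $\tau,\beta>0$, independent of the mesh, with $\tau\beta\le1$.

\medskip
\begin{algorithm}[H]
Initialization: $y^0\colon Q_h\to\R^{1+d}$ and $\lambda^0=Du^0$, with $u^0(T)=g$\;
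\For{$k=1,2,\ldots$}{
\textbf{Step 1: Primal update.} Set $y^k=\prox_{\tau J}\big(y^{k-1}-\tau\lambda^{k-1}-\tau\beta R(y^{k-1})\big)$\;
\textbf{Step 2: Dual update.} Set $\lambda^k=\lambda^{k-1}+\beta R(y^k)$\;
}
\caption{Chambolle-Pock algorithm for the theta-scheme}\label{alg}
\end{algorithm}
\medskip

Since $R(y^k)\in\mathcal{N}$, we have $\lambda^k=Du^k$ with $u^k(T)=g$. In the variables $y^k$ and $\lambda^{k-1}+\beta R(y^{k-1})$, this is the iteration of \cite[Sec.~4]{BKK}, except that the scheme is different and that the linear terminal cost is grouped with the constraint. If $\tau\beta=1$, the sequence $\operatorname{proj}_{\mathcal{A}}(y^k)+\tau\lambda^k$ follows the Douglas-Rachford iteration, which is ADMM for the dual problem \cite{Gab}.

We always assume that the initialization is \emph{bounded}, meaning that $\|y^0\|_\infty+\|\lambda^0\|_\infty$ is bounded independently of the mesh. An example is $y^0=0$ and $u^0=u^\circ$. Step 1 produces the subgradient
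\[
q^k=-\tau^{-1}\dot y^k-\lambda^{k-1}-\beta R(y^{k-1})\in\partial J(y^k),\qquad k\ge1.
\]
We write $y^k=(m^k,w^k)$ and define $p^k$, $s^k$ and $v^k$ by \eqref{eq:subdiff}. The \emph{residual} of the optimality conditions is
\[
\rho_k=\|R(y^k)\|+\|q^k+\lambda^k\|.
\]
The feedback $v^k$ generates the feasible pair $\tilde y^k=(\tilde m^k,\tilde m^kv^k)$, where $\tilde m^k=\fp(v^k)$. Its \emph{optimality gap} in \eqref{pb} is
\[
\gamma_k=J(\tilde y^k)-J(\bar y)+\langle\bar\lambda,\tilde y^k-\bar y\rangle\ge0 .
\]

\begin{thm}[Sublinear rate]\label{thm:sub}
There exists $C$ such that $\rho_k+\gamma_k\le C/k$ for all $k\ge1$ and all meshes.
\end{thm}

\begin{thm}[Linear rate]\label{thm:lin}
Assume that $\kappa>0$. There exist $C$ and $c$ such that, with $k_0=C\kappa^{-(d+5)/2}$,
\[
\|y^k-\bar y\|+\|\lambda^k-\bar\lambda\|+\rho_k+\gamma_k\le Ce^{-c\kappa(k-k_0)}
\]
for all $k\ge1$ and all meshes. The constants $C$ and $c$ depend on $m_0^c$ only through its maximum.
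\end{thm}

Adding a constant to $\ell$ changes neither $\bar y$ nor the iterates of the GFW algorithm. It can have a strong effect on Algorithm \ref{alg}.

\begin{thm}[Lower bounds]\label{thm:low}
Assume that $\kappa=0$ and fix any bounded initialization. There exists $\Lambda_0$ such that, if a constant $\Lambda\ge\Lambda_0$ is added to $\ell$, the following holds for some $C$ and $c$.
\begin{enumerate}
\item If $m_0^c$ vanishes on a ball, then for every mesh and for $C\le k\le e^{c/h}$,
\[
\|\lambda^k-\bar\lambda\|\ge\frac c{\sqrt{\log k}}\qquad\text{and}\qquad\sum_{j>k}\|R(y^j)\|\ge\frac c{\sqrt{\log k}}.
\]
\item In all cases, for every $k\ge C$ there is a mesh for which $\sum_{j>k}\|R(y^j)\|\ge ck^{-1-d/2}$.
\end{enumerate}
\end{thm}

Note that $\|R(y^j)\|$ is a lower bound of both $\rho_j$ and $\|y^j-\bar y\|$. In case (1), neither quantity has a mesh-independent bound $Cj^{-1}(\log j)^{-a}$ with $a>3/2$.

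\begin{cor}\label{cor}
The following statements are equivalent.
\begin{enumerate}
\item The initial density $m_0^c$ does not vanish.
\item For every bounded initialization, there exist $C$ and $c$ such that $\|y^k-\bar y\|\le Ce^{-ck}$ for all $k$ and all meshes.
\end{enumerate}
\end{cor}

\begin{proof}
Adding $\Lambda$ to $\ell$ produces the same sequence $(y^k)$ as adding $(\Lambda,0)$ to $\lambda^0$, that is, replacing $u^0(t)$ by $u^0(t)-\Lambda(1-t\Delta t)$. It remains to apply Theorems \ref{thm:lin} and \ref{thm:low}(2).
\end{proof}

\begin{thm}[Linear rate with restarts]\label{thm:restart}
Let $\kappa\ge0$. Modify Algorithm \ref{alg} by replacing $\lambda^k$ with $D\,\hjb(m^k)$ whenever $k$ is a positive multiple of $n$. There exist $n_0$ and $C$ such that, for all $n\ge n_0$, all $k\geq1$ and all meshes,
\[
\|y^k-\bar y\|+\|\lambda^k-\bar\lambda\|+\gamma_k\le C\,2^{-k/(2n)}.
\]
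\end{thm}

\subsection{Convergence analysis}

After multiplying $\ell$, $f$, $g$, $u^0$ and $\beta$ by $\tau$, we may assume that $\tau=1$ and $\beta\in(0,1]$. Let $e^k=y^k-\bar y$ and $W=I-\beta P$, so that $0\le W\le I$. The algorithm gives
\begin{equation}\label{eq:iter}
\dot\lambda^k=\beta Pe^k,\qquad q^k=-\lambda^k-W\dot y^k\qquad(k\ge1),
\end{equation}
and therefore
\begin{equation}\label{eq:second}
\dot q^k=-\beta Pe^k-W\ddot y^k\qquad(k\ge2).
\end{equation}
We introduce three non-negative sequences:
\[
\Phi_k=\|e^k\|_W^2+\beta^{-1}\|\lambda^k-\bar\lambda\|^2,\qquad
\delta_k=\|\dot y^k\|_W^2+\beta\|Pe^k\|^2,\qquad
\epsilon_k=\langle e^k,q^k+\bar\lambda\rangle .
\]
By Lemma \ref{lem:sol}, $\Phi_0\le C$. The first two identities below are the usual ones for the algorithm seen as a proximal point method \cite{HY}.

\begin{lem}[Energy estimates]\label{lem:energy}
We have
\begin{align}
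\Phi_{k-1}-\Phi_k&=\delta_k+2\epsilon_k&&(k\ge1),\label{eq:E1}\\
\delta_{k-1}-\delta_k&=\|\ddot y^k\|_W^2+\beta\|P\dot y^k\|^2+2\langle\dot y^k,\dot q^k\rangle&&(k\ge2).\label{eq:E2}
\end{align}
In particular, $(\Phi_k)$ and $(\delta_k)$ are non-increasing. For $k\ge1$, with $C$ independent of the initialization,
\begin{equation}\label{eq:E3}
\epsilon_k\le\sqrt{\delta_k\Phi_k},\qquad\|e^k\|^2\le C(\epsilon_k+\delta_k).
\end{equation}
Finally, $\rho_k+\gamma_k\le C\sqrt{\delta_k}$, where $C$ depends on the initialization only through a bound on $\Phi_0$.
\end{lem}

\begin{proof}
Since $\lambda^k-\bar\lambda\in\mathcal{N}$, equations \eqref{eq:iter} and \eqref{eq:second} give
\[
\epsilon_k=-\beta^{-1}\langle\dot\lambda^k,\lambda^k-\bar\lambda\rangle-\langle e^k,W\dot y^k\rangle,\qquad
\langle\dot y^k,\dot q^k\rangle=-\beta\langle P\dot y^k,Pe^k\rangle-\langle\dot y^k,W\ddot y^k\rangle.
\]
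The identity $2\langle a,a-b\rangle=\|a\|^2-\|b\|^2+\|a-b\|^2$ yields \eqref{eq:E1} and \eqref{eq:E2}. The Cauchy-Schwarz inequality and Lemma \ref{lem:stab}, with $y'=\bar y$, yield \eqref{eq:E3}. The bound on $\rho_k$ follows from \eqref{eq:iter}.

Write $Pe^k=(a^k,-K^*a^k)$. By \eqref{eq:P}, we have $(I+KK^*)a^k=m^k-K(m^kv^k)-m^\circ$, that is,
\begin{equation}\label{eq:defect}
(m^k-\tilde m^k)-K\big((m^k-\tilde m^k)v^k\big)=(I+KK^*)a^k.
\end{equation}
Hence $\|y^k-\tilde y^k\|\le C\sqrt{\delta_k}$. The pairs $y^k$ and $\tilde y^k$ have the same feedback and are bounded in $L^2$, so $|J(y^k)-J(\tilde y^k)|\le C\sqrt{\delta_k}$. Since $J(y^k)-J(\bar y)\le\langle q^k,e^k\rangle$, we get $\gamma_k\le\epsilon_k+C\sqrt{\delta_k}\le C\sqrt{\delta_k}$.
\end{proof}

We turn to the $L^\infty$-bound. By Lemma \ref{lem:smooth}(3), replacing $P$ by $P_0$ in \eqref{eq:second} only changes a smoothing term. Such decompositions into a pointwise part and a smoothing part are familiar for semismooth Newton methods \cite{HU}. The next lemma shows that the pointwise part is stable under a bounded forcing. The reason is that $m$ is damped and that $w$ is controlled by $m$. We set $W_0=I-\beta P_0$.

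\begin{lem}\label{lem:point}
Let $X$ be a Euclidean space with norm $|\cdot|$, let $y^k=(m^k,w^k)\in X^{1+d}$ for $0\le k\le n$, and let $\eta\ge0$. Assume that, for $2\le k\le n$, we have $|w^k|\le M|m^k|$ and that $\zeta^k=W_0\ddot y^k+\beta P_0y^k$ satisfies
\[
\langle\dot y^k,\zeta^k\rangle\le\eta|\dot y^k|,\qquad\langle y^k,\zeta^k\rangle\le\big(\eta+2L|\dot m^k|\big)|y^k|.
\]
Then $\max_{k\le n}|y^k|\le C(|y^0|+|y^1|+\eta)$, where $C$ depends only on $\beta$, $L$ and $M$.
\end{lem}

\begin{proof}
Let $\mathcal{E}_k=|\dot y^k|_{W_0}^2+\beta|m^k|^2$ and $\mathcal{D}_k=|\ddot y^k|_{W_0}^2+\beta|\dot m^k|^2$. The first inequality reads
\[
\mathcal{E}_k-\mathcal{E}_{k-1}+\mathcal{D}_k\le2\eta|\dot y^k|.
\]
The second one gives
\[
\frac{\beta}{1+M^2}|y^k|^2\le\beta|m^k|^2\le\big(|\ddot y^k|_{W_0}+2L|\dot m^k|+\eta\big)|y^k|.
\]
Thus $2c_0|y^k|^2\le\mathcal{D}_k+\eta^2$ for some constant $c_0>0$. Set $\mathcal{F}_k=\mathcal{E}_k+c_0|y^k|^2$, and note that $\mathcal{F}_k\le C(|y^k|^2+|y^{k-1}|^2)$. By Young's inequality,
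\[
\mathcal{F}_k-\mathcal{F}_{k-1}\le-c_0\big(|y^k|^2+|y^{k-1}|^2\big)+\eta^2+2\eta|\dot y^k|\le-c\mathcal{F}_k+C\eta^2.
\]
It follows that $\mathcal{F}_k\le\max\{\mathcal{F}_{k-1},C\eta^2\}$, and we conclude by induction.
\end{proof}

\begin{prop}[$L^\infty$-stability]\label{prop:infty}
We have $\|y^k\|_\infty\le C$ for all $k\ge0$, and $\|q^1\|_\infty\le C$.
\end{prop}

\begin{proof}
\textbf{Step 1: the first iterate.} By Lemma \ref{lem:smooth}(3), $y^1+q^1=y^0-\lambda^0-\beta Pe^0$ is bounded in $L^\infty$. By \eqref{eq:subdiff}, $y^1\cdot q^1=m^1(\ell(v^1)+f(m^1))$. As $f_1(m^1)\ge f_1(0)$, we have at each node
\[
|y^1|^2+m^1f_2(m^1)\le C|y^1|.
\]
Summing over $S$ and using the monotonicity of $f_2$, we get $\|y^1(t)\|_{2,S}\le C$ for all $t$. Then $f_2(m^1)$ is bounded, and the same inequality bounds $y^1$ at each node. Hence $q^1$ is bounded as well.

\textbf{Step 2: a bound at each time.} Fix $n\ge2$ and let $Y_n=1+\max_{k\le n}\|y^k\|_r$. For $2\le k\le n$, equation \eqref{eq:second} gives
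\[
\zeta^k+\dot q^k=\beta(P-P_0)(\ddot y^k-y^k)+\beta P\bar y,
\]
where $\zeta^k=W_0\ddot y^k+\beta P_0y^k$. Therefore $\|\zeta^k+\dot q^k\|_\infty\le CY_n$. We apply \eqref{eq:half} and \eqref{eq:mono} to $(y^k,q^k)$ and $(y^{k-1},q^{k-1})$, and we sum over $S$. At each time $t$, this gives
\[
\langle\dot y^k,\dot q^k\rangle_S\ge0,\qquad\langle y^k,\dot q^k\rangle_S\ge-2L\|\dot m^k\|_{2,S}\|y^k\|_{2,S}.
\]
Lemma \ref{lem:point}, with $X=L^2(S)$ and $\eta=CY_n$, yields $\|y^k(t)\|_{2,S}\le CY_n$ for all $k\le n$ and all $t$.

\textbf{Step 3: a bound at each node.} By Step 2, $|f_2(m^k)-f_2(m^{k-1})|\le CY_n$. At each node, \eqref{eq:half} and \eqref{eq:mono} now give
\[
\dot y^k\cdot\dot q^k\ge-CY_n|\dot y^k|,\qquad y^k\cdot\dot q^k\ge-\big(CY_n+L|\dot m^k|\big)|y^k|.
\]
Lemma \ref{lem:point}, with $X=\R$, yields $\max_{k\le n}\|y^k\|_\infty\le CY_n$. By Lemma \ref{lem:energy}, $\|y^k\|\le C$ for all $k$. Thus \eqref{eq:interp} gives $Y_n\le1+CY_n^{1-2/r}$, and $Y_n\le C$.
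\end{proof}

\section{Mesh-independent rates and lower bounds}\label{sec:proofs}

\subsection{Proof of the sublinear rate of convergence}

Identities \eqref{eq:E1} and \eqref{eq:E2} alone give $\delta_k\le\Phi_0/k$. The $L^\infty$-bound allows us to gain a factor $k$.

\begin{prop}\label{prop:fast}
For all $j\ge0$ and $n\ge1$, we have $\delta_{j+n}\le C\Phi_j/n^2$.
\end{prop}

\begin{proof}
Let $k\ge2$. We apply Lemma \ref{lem:stab} to $y^k$ and $y^{k-1}$. By Proposition \ref{prop:infty} and \eqref{eq:E2},
\begin{equation}\label{eq:incr}
\|\dot y^k\|^2\le C(\delta_{k-1}-\delta_k).
\end{equation}
For $k\geq1$, let $b_k=J(\bar y)-J(y^k)+\langle q^k,e^k\rangle$. By convexity, $0\le b_k\le\epsilon_k$. For $k\ge2$, we have $J(y^k)-J(y^{k-1})\ge\langle q^{k-1},\dot y^k\rangle$, so that by \eqref{eq:second},
\[
b_{k-1}-b_k\ge-\langle e^k,\dot q^k\rangle=\beta\|Pe^k\|^2+\langle e^k,W\ddot y^k\rangle.
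\]
With $U_k=b_k+\langle e^k,W\dot y^k\rangle$, this becomes $U_{k-1}-U_k\ge\beta\|Pe^k\|^2-\langle\dot y^k,W\dot y^{k-1}\rangle$. Writing $\dot y^{k-1}=\dot y^k-\ddot y^k$ and using \eqref{eq:incr} and \eqref{eq:E2}, we find a constant $C_1$ such that
\[
\delta_k\le U_{k-1}-U_k+3\|\dot y^k\|^2+\|\ddot y^k\|_W^2\le U_{k-1}-U_k+C_1(\delta_{k-1}-\delta_k).
\]
Thus $V_k=U_k+C_1\delta_k$ satisfies $\delta_k\le V_{k-1}-V_k$ for $k\ge2$. By \eqref{eq:E1} and \eqref{eq:E3}, we have $|V_k|\le C(\Phi_{k-1}-\Phi_k)$, and in particular $V_k\to0$. Hence, for $k\ge1$,
\[
\sum_{i\ge k}\delta_i\le\delta_k+V_k\le C(\Phi_{k-1}-\Phi_k).
\]
Summing over $k>j$ gives $\sum_{i>j}(i-j)\delta_i\le C\Phi_j$. The left-hand side is at least $\frac12n^2\delta_{j+n}$, because $(\delta_i)$ is non-increasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Take $j=0$ in Proposition \ref{prop:fast}, and use $\rho_k+\gamma_k\le C\sqrt{\delta_k}$.
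\end{proof}

\subsection{Proof of the linear rates of convergence}

Proposition \ref{prop:infty} does not bound the multipliers in $L^\infty$, since the slack could grow with $k$. The positivity of $\kappa$ rules this out.

\begin{lem}[Bound on the slack]\label{lem:slack}
Assume that $\kappa>0$. Then $\|s^k\|_\infty\le C$ for all $k\ge k_0=C\kappa^{-(d+5)/2}$, with $C$ independent of $\kappa$.
\end{lem}

\begin{proof}
Let $\hat s^k=s^k-f(m^k)$, so that $q^k=(-H(p^k)-\hat s^k,-p^k)$. By Proposition \ref{prop:infty} and \eqref{eq:second}, the functions $f(m^k)$, $q^1$ and $\dot q^k$ are bounded in $L^\infty$. Hence so are $\hat s^1$ and $\hat s^k-\hat s^{k-1}$. In particular, $\hat s^k\le Ck$. Moreover, there is a constant $C_2$ such that, for $k\ge3$, the slacks $s^k$, $s^{k-1}$ and $s^{k-2}$ are positive at every node where $\hat s^k>C_2$. By \eqref{eq:subdiff}, $y^k=y^{k-1}=y^{k-2}=0$ at such a node.

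Recall that $Pe^k=(a^k,-K^*a^k)$. By \eqref{eq:defect}, the function $\mu^k=m^k-\tilde m^k-a^k$ solves
\[
\mu^k-K(\mu^kv^k)=K(a^kv^k)+KK^*a^k.
\]
The functions $a^k$ and $\ddot y^k$ are bounded in $L^\infty$. For $k\ge3$, their $L^2$-norms are at most $C/k$, by Proposition \ref{prop:fast} and \eqref{eq:incr}. Lemma \ref{lem:smooth} and \eqref{eq:interp} give
\[
\|\mu^k\|_\infty+\|K^*a^k\|_\infty+\|(P-P_0)\ddot y^k\|_\infty\le C\big(\|a^k\|_r+\|\ddot y^k\|_r\big)\le Ck^{-2/r}.
\]
At a node where $\hat s^k>C_2$, we have $a^k=-\tilde m^k-\mu^k$ and $W_0\ddot y^k=0$. At this node, \eqref{eq:second} thus gives $|\dot q^k-(\beta\tilde m^k,0)|\le Ck^{-2/r}$. Since $H$ is Lipschitz, we deduce that
\[
\hat s^k-\hat s^{k-1}\le-\beta\tilde m^k+Ck^{-2/r}.
\]
By Lemma \ref{lem:fp}, $\tilde m^k\ge c\kappa$. For $k\ge k_1=\lceil C\kappa^{-r/2}\rceil$, we therefore have at every node
\[
\hat s^k\le\max\{C_2,\ \hat s^{k-1}-c\kappa\}.
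\]
Since $\hat s^{k_1}\le Ck_1$, we get $\hat s^k\le C_2$ for $k\ge Ck_1/\kappa$. Finally, $1+r/2=(d+5)/2$.
\end{proof}

We now derive an error bound and combine it with the sublinear rate. This way of obtaining a linear rate is standard; see for example \cite{AHLL}.

\begin{proof}[Proof of Theorem \ref{thm:lin}]
By \eqref{eq:iter}, $Du^k=-q^k-W\dot y^k$. With \eqref{eq:subdiff}, this gives at each node
\begin{equation}\label{eq:subsol}
\big|-D_0u^k+H(D_1u^k)-f(m^k)+s^k\big|\le(1+M)|W\dot y^k|.
\end{equation}
Lemma \ref{lem:hjb} then yields $\|\lambda^k-\bar\lambda\|\le C(\|e^k\|+\|s^k\|+\sqrt{\delta_k})$. Let $k\ge k_0$. By \eqref{eq:mono} and Lemmas \ref{lem:fp} and \ref{lem:slack},
\[
\epsilon_k\ge\langle\bar m,s^k\rangle\ge c\kappa\|s^k\|^2.
\]
Using \eqref{eq:E3} and $\kappa\le1$, we obtain
\[
\Phi_k\le C\big(\kappa^{-1}\epsilon_k+\delta_k\big)\le C\big(\kappa^{-1}\sqrt{\delta_k\Phi_k}+\delta_k\big).
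\]
Hence $\Phi_k\le C\kappa^{-2}\delta_k$. By Proposition \ref{prop:fast}, $\Phi_{j+n}\le C(\kappa n)^{-2}\Phi_j$ for all $j\ge k_0$ and $n\geq1$. From $k_0$ on, $\Phi_k$ is thus at least halved every $\lceil C/\kappa\rceil$ iterations. Since it is non-increasing, $\Phi_k\le Ce^{-c\kappa(k-k_0)}$ for all $k\ge0$. By Lemma \ref{lem:energy}, the four quantities in the statement are at most $C\sqrt{\Phi_{k-1}}$. All constants used so far involve $m_0^c$ only through its maximum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:restart}]
Consider one cycle of $n$ iterations, from any initialization. By Lemma \ref{lem:energy}, $\delta_n\le\Phi_0/n$, and therefore $\|e^n\|^2\le C\Phi_0/\sqrt n$. By Lemma \ref{lem:hjb},
\[
\|D\,\hjb(m^n)-\bar\lambda\|\le C\|f(m^n)-f(\bar m)\|\le C\|e^n\|.
\]
After the restart, the value of $\Phi$ is thus at most $C\Phi_0/\sqrt n$, with $C$ independent of the initialization. For $n\ge n_0=4C^2$, each cycle halves $\Phi$. We conclude by applying Lemma \ref{lem:energy} within each cycle.
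\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Adding $\Lambda$ to $\ell$ subtracts $(\Lambda,0)$ from $\bar\lambda$. By Lemma \ref{lem:sol}, we can choose $\Lambda_0$ so that $(\xi_0,\xi_1)=\lambda^0-\bar\lambda$ satisfies $\xi_0-|\xi_1|/M\ge1$ at every node of every mesh.

\textbf{Step 1: two general inequalities.} Let $\chi$ be the indicator function of the nodes where $\bar m>0$. By Lemma \ref{lem:fp}, they include all nodes with $t\ge1$. Fix the mesh and let $k\to\infty$. Then $\epsilon_k$, $\delta_k$ and $e^k$ tend to zero. So does $\chi s^k$, because $\langle\bar m,s^k\rangle\le\epsilon_k$. Inequality \eqref{eq:subsol} holds for any $\kappa$. By backward induction in time, it shows that $\chi(u^k-\bar u)\to0$, and thus $\chi(\lambda^k-\bar\lambda)\to0$. Consequently,
\begin{equation}\label{eq:tail}
\|\chi(\lambda^k-\bar\lambda)\|\le\beta\sum_{j>k}\|R(y^j)\|.
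\end{equation}
It therefore suffices to bound the left-hand side from below.

Let $\psi$ be such that $\psi(T)=0$ and such that $z=(z_0,z_1)=-D\psi$ satisfies $z_0\ge M|z_1|$. For $j\ge1$, we have $|w^j|\le Mm^j$, so $\langle z,y^j\rangle\ge0$. Since $z\in\mathcal{N}$, identity \eqref{eq:duality} gives
\[
\langle z,R(y^j)\rangle=\langle z,y^j-\bar y\rangle\ge-\langle\psi(0),m_0\rangle_S.
\]
By the choice of $\Lambda_0$, $\langle z,\lambda^0-\bar\lambda\rangle\ge\|z_0\|_1$. Summing over $j$, we obtain
\begin{equation}\label{eq:test}
\langle z,\lambda^k-\bar\lambda\rangle\ge\|z_0\|_1-\beta k\langle\psi(0),m_0\rangle_S .
\end{equation}

\textbf{Step 2: the density vanishes on a ball.} Choose a smaller ball $B$ and a smooth function $\varphi\colon\mathbb{T}^d\to[0,1]$, equal to $1$ on $B$ and to $0$ near the support of $m_0^c$. Let $t_*>0$ be small, and assume that $h\le c_1t_*$ for a small constant $c_1$. By \eqref{eq:cfl}, $\Delta t\le Cc_1^2t_*^2$. Let
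\[
Z=\{(t,x)\in Q_h\mid(t+1)\Delta t\le t_*,\ x\in B\},
\]
and let $\psi$ solve
\[
-D_0\psi-M|D_1\psi|=\mathbf{1}_Z,\qquad\psi(T)=0.
\]
Then $z_0=M|z_1|+\mathbf{1}_Z$. By Lemma \ref{lem:hjb}, with $G(p)=-M|p|$ and $u'=0$, and for some constant $c_2$ depending only on $B$,
\[
\|z\|\le C\sqrt{t_*},\qquad\|z\|_\infty\le C,\qquad\|z_0\|_1\ge c_2t_*.
\]
Write $M|D_1\psi|=v\cdot D_1\psi$ with $\|v\|_\infty\le M$, and let $m=\fp(v)$. By \eqref{eq:duality},
\[
\langle\psi(0),m_0\rangle_S=\langle m,\mathbf{1}_Z\rangle.
\]

We estimate this quantity with the classical exponential weight $\Psi=e^{\omega\varphi}$. If $1\le\omega\le1/h$, then $|\nabla_h\Psi|+|\Delta_h\Psi|\le C\omega^2\Psi$. Testing the equation $A^{-1}m(t+1)=Em(t)-\Delta t\dv_h(mv)(t)$ against $\Psi$ gives
\[
(1-C\omega^2\Delta t)\langle\Psi,m(t+1)\rangle_S\le(1+C\omega^2\Delta t)\langle\Psi,m(t)\rangle_S .
\]
For small $h$, we have $\langle\Psi,m_0\rangle_S=1$. If $\omega^2\Delta t$ is small, there is thus a constant $C_3$ such that
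\[
\langle\mathbf{1}_B,m(t)\rangle_S\le e^{-\omega+C_3\omega^2t_*}\qquad\text{for }t\Delta t\le t_*.
\]
The choice $\omega=1/(2C_3t_*)$ is admissible when $t_*$ and $c_1$ are small. It yields $\langle m,\mathbf{1}_Z\rangle\le t_*e^{-1/(4C_3t_*)}$.

For large $k$, take $t_*=1/(8C_3\log k)$. The condition $h\le c_1t_*$ becomes $k\le e^{c/h}$, and \eqref{eq:test} gives
\[
\langle z,\lambda^k-\bar\lambda\rangle\ge t_*(c_2-\beta/k)\ge c_2t_*/2 .
\]
The nodes with $t=0$ contribute at most $\sqrt{\Delta t}\,\|z\|_\infty\|\lambda^k-\bar\lambda\|\le Cc_1t_*$ to the left-hand side. For $c_1$ small enough, we deduce that
\[
\|\chi(\lambda^k-\bar\lambda)\|\ge\frac{c_2t_*}{4\|z\|}\ge c\sqrt{t_*}\ge\frac c{\sqrt{\log k}} .
\]
With \eqref{eq:tail}, this proves (1). It also proves (2) in the present case.

\textbf{Step 3: the density vanishes on no ball.} All cell averages of $m_0^c$ are then positive, so $\chi\equiv1$. Since $m_0^c$ is Lipschitz and has a zero, there is $x_h\in S$ with $m_0(x_h)\le Ch$. Take $\psi=\Delta t\,\mathbf{1}_{\{(0,x_h)\}}$, for which $z=(\mathbf{1}_{\{(0,x_h)\}},0)$. By \eqref{eq:test}, the first component of $\lambda^k-\bar\lambda$ at $(0,x_h)$ is at least $1-\beta km_0(x_h)$. Hence
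\[
\|\lambda^k-\bar\lambda\|\ge(\Delta t\,h^d)^{1/2}(1-C_4kh)
\]
for some constant $C_4$. For large $k$, choose $N=\lceil2C_4k\rceil$ and the largest $\Delta t$ allowed by \eqref{eq:cfl}. Then $\Delta t\ge ch^2$, and the right-hand side is at least $ck^{-1-d/2}$. This proves (2).
\end{proof}

\subsection{Discussion on convergence constants}

Step 3 above also applies when $\kappa>0$. For $\Lambda\ge\Lambda_0$, it gives
\[
\|\lambda^k-\bar\lambda\|_\infty\ge1-\beta k(\kappa+Ch).
\]
On fine meshes, the multiplier thus needs at least of the order of $1/\kappa$ iterations to become uniformly accurate. We do not claim that the exponent $(d+5)/2$ in Theorem \ref{thm:lin} is optimal. Our constants also degenerate as $\sigma\to0$, through Lemma \ref{lem:smooth}.

\section{Conclusion}

Once the FP constraint is handled by projection, the Chambolle-Pock algorithm and ADMM have a mesh-independent linear rate, from every bounded initialization, exactly when the initial density does not vanish. They carry the slack of the HJB inequality from one iteration to the next, and they remove it slowly where there are few agents. The GFW algorithm solves the HJB equation exactly at each iteration and is not affected. Theorem \ref{thm:restart} shows that it is enough to do so periodically.

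Our lower bounds concern the iterates and the residual; we give no lower bound for the gap $\gamma_k$. The $L^\infty$-estimate uses the bound on the controls, and the fact that the terminal cost does not depend on the distribution. Removing these two restrictions is left open.

\end{document}
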